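# Osgood's condition and the minimal penalty for least squares model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guyon and Hardouin bound the overfitting set of a penalized least squares criterion when the parametrization is only continuous and injective. We ask how small the penalty can be in this generality if identification is to be almost sure. We consider two nested models differing by one parameter, and an estimator satisfying a strong invariance principle with nonsingular covariance. When the smaller model has one parameter, we find the exact regularity under which the Hannan–Quinn rate log log *n* is necessary: it is Osgood's condition on the modulus of continuity. Under this condition, and with identity noise covariance, the critical penalty is 2 log log *n* in every model. For each concave modulus violating it, we construct a model in which every positive multiple of log log *n* is strongly consistent. Moreover, any prescribed penalty $c_n\to\infty$, $c_n=o(n)$, is strongly consistent in some model that is Hölder of every order less than one.

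**AMS subject classifications:** Primary 62F12; secondary 60F15, 28A75, 62M10.

**Keywords and phrases:** penalized least squares, overfitting, strong consistency, Hannan–Quinn criterion, Osgood condition.

## 1. Introduction

Let $\gamma$ be a continuous injective map from $\Theta=[1,2]^p\times[-1,1]$ into $\mathbb R^K$, with $p\ge1$. Let $T_n$ estimate $\gamma_0=\gamma(\theta_0)$, where $\theta_0$ is interior to $\Theta$. Writing $\theta=(\tau,t)$, we want to decide whether $t_0=0$. Put

$$f(\tau)=\gamma(\tau,0),\qquad \Gamma_0=f([1,2]^p),\qquad \Gamma_1=\gamma(\Theta).$$

Freeing $t$ lowers the minimum of the contrast $\|T_n-\gamma(\theta)\|^2$ by

$$D_n=d(T_n,\Gamma_0)^2-d(T_n,\Gamma_1)^2 .$$

The criterion with penalization rate $c_n>0$ chooses the larger model when $nD_n>c_n$. If $t_0=0$, this event is the overfitting set $M_n^+$. The rate is *strongly consistent* if, for every interior $\theta_0$, the choice is almost surely correct for all large $n$.

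This is a case of the setting of Guyon and Hardouin ([6]), who build on [7]. With no further assumption on $\gamma$, they prove

$$M_n^+\subseteq\{\|T_n-\gamma_0\|\ge\sqrt{c_n/(2n)}\}.\tag{1.1}$$

We assume throughout:

**(A)** For each interior $\theta_0$, on a suitable probability space, $n(T_n-\gamma_0)=B_n+o(\sqrt n)$ a.s., where $B$ is a Brownian motion with nonsingular covariance matrix $\Sigma$.

The matrix $\Sigma$ may depend on $\theta_0$, and its extreme eigenvalues are denoted $\lambda_-\le\lambda_+$. If $t_0\ne0$, then $D_n\to d(\gamma_0,\Gamma_0)^2>0$ a.s., so any rate $c_n=o(n)$ eventually avoids underfitting. If $\theta_0=(\tau,0)$, the inequality $D_n\le\|T_n-\gamma_0\|^2$ and the law of the iterated logarithm give

$$\Lambda(\tau):=\limsup_{n\to\infty}\frac{nD_n}{2\log\log n}\le\lambda_+\quad\text{a.s.}\tag{1.2}$$

Bounds of the form (1.1) thus lead to penalties of order $\log\log n$. Our question is whether there are models in which one can do better at every parameter value.

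For autoregressions, Hannan and Quinn ([8]) showed that this order is minimal. Gassiat and van Handel ([5]) extended the conclusion to nonregular likelihood models, including mixtures. Their lower bound assumes that the larger model has a continuously accessible tangent direction which is not tangent to the smaller one. In sequential testing, the corresponding bound of Farrell ([4]) was extended by Agrawal, Ram and Ramdas ([1]) to general hypotheses. They assume that alternatives at every scale approach one fixed null distribution which is, up to a constant factor, nearest to all of them. These results take the geometry at a null point as a hypothesis. Here we have to decide whether suitable null points exist.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$ with $\omega(1)=1$. A map $F$ *admits* $\omega$ if $\|F(x)-F(y)\|\le C\omega(\|x-y\|)$ for some $C$. Osgood's condition, familiar from the uniqueness theory of differential equations, is

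$$\int_0^1\frac{du}{\omega(u)}=\infty.\tag{1.3}$$

For $p=1$ we prove that (1.3) is the dividing line. If $f$ admits such a modulus, then $\Lambda(\tau)\ge\lambda_-$ for a dense $G_\delta$ set of $\tau$, although $f$ may be nowhere differentiable and the rest of $\gamma$ is only continuous. If (1.3) fails, some model admitting $\omega$ has $\Lambda(\tau)=0$ at every interior $\tau$. The examples exist for all $p$, but for $p\ge2$ our lower bound leaves a logarithmic gap.

We use the nonincreasing sequence

$$w_j=2^j\omega^{-1}(2^{-j})\le1,\qquad j\ge0 .$$

By concavity, the part of the integral (1.3) where $2^{-j-1}\le\omega\le2^{-j}$ lies between $w_j/2$ and $2w_j$. Hence (1.3) means $\sum w_j=\infty$. If $\omega(u)\asymp u\log^b(1/u)$ near $0$, then $w_j\asymp j^{-b}$.

Section 2 derives the lower bounds and the construction, and collects them in Theorem 2.1. Section 3 applies them to a Gaussian mean and to the covariance of a time series.

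## 2. Almost sure behaviour of the overfitting sets

### 2.1. Two geometric criteria

In this subsection $\theta_0=(\tau,0)$ and $x=f(\tau)$.

#### 2.1.1. A criterion for recurrent overfitting

Let $E_j(\varepsilon)$ be the open set of those $\tau\in(1,2)^p$ for which some $y\in\Gamma_1$ satisfies

$$\|y-f(\tau)\|<(1+\varepsilon)2^{-j},\qquad d(y,\Gamma_0)>(1-\varepsilon)2^{-j}.$$

This is a one-scale version of the condition in [1]. For $0<a\le1$ and $0<\varepsilon<1/13$, put $S_{a,\varepsilon}=\sum_{j\ge1}j^{-a}\mathbf 1_{E_j(\varepsilon)}$. We claim that

$$S_{a,\varepsilon}(\tau)=\infty\ \Longrightarrow\ \Lambda(\tau)\ge(1-13\varepsilon)a\lambda_-\quad\text{a.s.}\tag{2.1}$$

The proof follows the classical lower half of the law of the iterated logarithm. Let $y_j$ witness $\tau\in E_j(\varepsilon)$, and set $n_j=\lfloor2a(1-7\varepsilon)\lambda_-4^j\log j\rfloor$. By the upper half of that law, we can fix an integer $q$ with $4^{-q}<\varepsilon$ and

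$$\limsup_j\,2^j\|B_{n_{j-q}}\|/n_j<\varepsilon\quad\text{a.s.}$$

For large $j$, the covariance of $\xi_j=(B_{n_j}-B_{n_{j-q}})/n_j$ lies between $(1-\varepsilon)\Sigma/n_j$ and $\Sigma/n_j$. Since $(1+2\varepsilon)^2(1-7\varepsilon)\le1-\varepsilon$, its density is at least $cn_j^{K/2}j^{-a}$ on the ball with centre $y_j-x$ and radius $\varepsilon2^{-j}$. For large $j$, this ball therefore has probability at least $j^{-a}$.

The series $S_{a,\varepsilon}(\tau)$ diverges along some residue class modulo $q$, and along that class the $\xi_j$ are independent. By Borel–Cantelli and (A), $\|T_{n_j}-y_j\|\le2\varepsilon2^{-j}$ infinitely often. For these $j$,

$$D_{n_j}\ge\{(1-3\varepsilon)^2-4\varepsilon^2\}4^{-j}\ge(1-6\varepsilon)4^{-j}.$$

As $\log\log n_j\sim\log j$, this proves (2.1).

The function $S_{a,\varepsilon}$ is lower semicontinuous, so Baire's theorem gives:

$$\text{if }S_{a,\varepsilon}\text{ is unbounded on every cube, then it is infinite on a dense }G_\delta\text{ set.}\tag{2.2}$$

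#### 2.1.2. A criterion for overfitting to stop

Let $c_n\to\infty$ and $\bar c_j=\inf_{n\ge2^j}c_n$. Suppose that $\Gamma_1\setminus\Gamma_0$ is the union of compact sets $\mathcal L_j$, $j\ge0$, with

$$d(y,\Gamma_0)\le2^{1-j}\quad\text{for }y\in\mathcal L_j.\tag{2.3}$$

Put $V_j=2^jd(x,\mathcal L_j)>0$. We claim that

$$\sum_je^{-\kappa V_j\bar c_j}<\infty\ \text{ for all }\kappa>0\ \Longrightarrow\ nD_n=o(c_n)\quad\text{a.s.}\tag{2.4}$$

Fix $\varepsilon>0$, suppose $nD_n\ge\varepsilon c_n$, and write $\rho=\|T_n-x\|$. A point $y$ of $\Gamma_1$ nearest to $T_n$ lies in some $\mathcal L_j$. Then

$$V_j2^{-j}\le\|y-x\|\le2\rho,\qquad \varepsilon c_n/n\le D_n\le\min(\rho^2,\,2^{2-j}\rho).$$

For large $n$ we have $\rho\le1$ and $\varepsilon c_n\ge4$. It follows that $n\ge2^j$ and $n\rho\ge\sqrt n$. By (A), for large $n$,

$$\|B_n\|\ge\frac{n\rho}2\ge\frac{\varepsilon\bar c_j2^j}{16}+\frac{V_j2^{-j}}8\,n.\tag{2.5}$$

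A standard real Brownian motion ever reaches a line with intercept $\alpha>0$ and slope $\beta>0$ with probability $e^{-2\alpha\beta}$ ([3]). Apply this to each coordinate of $\pm B$. The probability that $\|B_n\|$ reaches the right side of (2.5) for some $n$ is at most $2Ke^{-\kappa V_j\bar c_j}$, where $\kappa=\varepsilon/(64K\lambda_+)$.

So only finitely many $j$ can occur. Each occurs for finitely many $n$, because $B_n/n\to0$. This proves (2.4).

### 2.2. Lower bounds for arbitrary $p$

Suppose that $f$ admits a modulus $\omega(u)\asymp u\log^b(1/u)$, with $0\le b<1/p$. Let $Q\subset(1,2)^p$ be a cube of side $8\eta$, and $Q'$ the concentric cube of side $2\eta$. The inverse of $\gamma$ is continuous, so there is a polynomial map $\pi:\mathbb R^K\to\mathbb R^p$ with $\|\pi(\gamma(\tau,t))-\tau\|<\eta$ on $\Theta$. Let $L$ be its Lipschitz constant on $\Gamma_1$.

Take $u\in Q'$ and a small $r=2^{-j}$. Each coordinate of the map

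$$(\tau,t)\mapsto\big(\pi(\gamma(\tau,t))-u,\ d(\gamma(\tau,t),\Gamma_0)-r\big)$$

has opposite signs on the two corresponding faces of $[1,2]^p\times[0,1]$. By the Poincaré–Miranda theorem, some $y_u\in\Gamma_1$ satisfies $\pi(y_u)=u$ and $d(y_u,\Gamma_0)=r$. Let $f(\tau_u)$ be a point of $\Gamma_0$ nearest to $y_u$. Then $\|\pi(f(\tau_u))-u\|\le Lr$ and $\|\tau_u-u\|\le\eta+Lr$.

Let $u$ run over a grid of mesh $4Lr$ in $Q'$. The points $f(\tau_u)$ are then $2r$-separated. For a small constant $c$, the balls with centres $\tau_u$ and radius $crj^{-b}$ are therefore disjoint and contained in $Q\cap E_j(\varepsilon)$. This set has Lebesgue measure at least $c'j^{-pb}$ for large $j$, and so

$$\int_QS_{1-pb,\varepsilon}=\infty.\tag{2.6}$$

Suppose next that $K=p+1$, with no condition on the modulus. By invariance of domain, $\Gamma_1$ contains a ball around any $f(\tau)$ with $\tau$ interior. Take $y\in\Gamma_1\setminus\Gamma_0$ very close to $f(\tau)$, and a point $f(\tau')$ of $\Gamma_0$ nearest to $y$. The segment $[y,f(\tau')]$ lies in $\Gamma_1$, so $\tau'\in E_j(\varepsilon)$ for all large $j$. Hence

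$$K=p+1\ \Longrightarrow\ S_{1,\varepsilon}=\infty\text{ on a dense set.}\tag{2.7}$$

### 2.3. The lower bound under Osgood's condition

Let $p=1$, and let $f$ admit a modulus satisfying (1.3). Fix $0<a<1$, $0<\varepsilon<1/52$ and $1<\tau_1<\tau_2<2$. We shall prove that

$$S_{a,4\varepsilon}\text{ is unbounded on }[\tau_1,\tau_2].\tag{2.8}$$

We replace the arc by a nearly shortest chain running close to it. Such a chain is almost straight at most places. At those places $\Gamma_1$ provides a witness for $E_j$, unless another part of $\Gamma_0$ passes nearby. Doing so everywhere at scale $2^{-j}$ uses parameter length of order $w_j$, which cannot be afforded at all scales when $\sum w_j=\infty$. The use of flatness at most scales, and of an auxiliary minimizer, is inspired by Jones ([9]) and by David and Semmes ([2]). We prove directly what is needed.

Multiplying $\gamma$ by a power of $2$ only shifts the index of $E_j$. We may therefore assume that $f$ admits $\omega$ with constant $1$. Put $v_j=\min(w_j,1/j)$. This sequence is nonincreasing, $\sum v_j=\infty$ by Cauchy's condensation test, and

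$$|\tau-\tau'|\le2^{-j}v_j\ \Longrightarrow\ \|f(\tau)-f(\tau')\|\le2^{-j}.\tag{2.9}$$

Set $\eta=\varepsilon^2/600$ and $\delta=10^{-7}\eta$. Fix an integer $q$ with $1200\cdot2^{-q}\le\delta$.

#### 2.3.1. A nearly shortest chain

Let $\Gamma=f([\tau_1,\tau_2])$ and $N_j=\{y:d(y,\Gamma)<2^{-j}\}$. Choose an open slab $O$, bounded by two parallel hyperplanes, whose closure strictly separates $f(\tau_1)$ from $f(\tau_2)$. Its complement $H$ consists of two closed half-spaces.

Let $\zeta$ be the image under $\gamma$ of the three sides of $[\tau_1,\tau_2]\times[0,1]$ other than the bottom one. Let $Z=\zeta\cup f([1,2]\setminus(\tau_1,\tau_2))$. By injectivity, $Z$ misses $\Gamma\cap\bar O$. So there is $j_0$ such that, for $j\ge j_0$,

$$d(N_j\cap\bar O,Z)>3\cdot2^{-j},\qquad 2^{q-j}<\operatorname{width}(O).\tag{2.10}$$

All chains below are singular chains with coefficients modulo $2$, and $\Gamma$ and $\zeta$ are also regarded as chains. A finite family $\sigma$ of segments in $N_j\cap\bar O$ is *$j$-admissible* if $\sigma+\Gamma+\beta$ is a boundary in $N_j$ for some chain $\beta$ in $N_j\cap H$. The length of $\sigma$ is the sum of the lengths of its segments.

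The vertices of odd degree of such a family lie on $\partial O$, with an odd number on each hyperplane. Thus $\sigma$ splits into closed polygons and polygonal paths with ends on $\partial O$, and at least one path crosses the slab. We call these polygons and paths *strands*.

Let $A_j$ be the infimum of the lengths of $j$-admissible families. Then

$$\operatorname{width}(O)\le A_j\le A_{j+1},\qquad A_j\le2/v_{j+1}.\tag{2.11}$$

For the last bound, inscribe in $\Gamma$ a polygon with parameter step $2^{-j-1}v_{j+1}$, use (2.9), and put the parts outside $\bar O$ into $\beta$.

We next find a range of scales over which $A_j$ hardly changes. For every $W>0$ there are $\alpha\ge A_1$ and $j_0+q\le j_1\le j_2$ with

$$\alpha\le A_{j_1-q}\le A_{j_2+q}<(1+\delta)\alpha,\qquad \alpha^{1-a}\,\bar v\ge W,\quad\text{where }\bar v=\sum_{j=j_1}^{j_2}v_{j+q}.\tag{2.12}$$

To see this, put $\alpha_k=A_1(1+\delta)^k$ and $\mathcal J_k=\{j\ge1:\alpha_k\le A_j<\alpha_{k+1}\}$. Since $\sum_k\alpha_k^{a-1}<\infty$ and $\sum v_j=\infty$, the sums $\sum_{j\in\mathcal J_k}\alpha_k^{1-a}v_{j+q}$ have infinite supremum. By (2.11), each of their terms is at most $2A_1^{-a}$. Truncate $\mathcal J_k$ far out if it is infinite, and remove $j_0+q$ indices at each end. The removal costs a bounded amount, which gives (2.12).

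Choose a $(j_2+q)$-admissible $\sigma$ of length less than $(1+\delta)\alpha$, and fix its decomposition into strands. Put $\ell=2^{q-1-j_1}$. Every closed ball of radius $\ell$ centred on $\sigma$ lies in $N_{j_1-q}$.

A *local change* adds to $\sigma$ a polygonal chain in $\bar O$ which lies in one such ball and is a cycle up to segments of $\partial O$ in that ball. Local changes preserve $(j_1-q)$-admissibility. Consequently,

$$\text{no family of local changes shortens }\sigma\text{ by more than }\delta\alpha.\tag{2.13}$$

In particular, the strands of length at most $\ell$ can be deleted, so their total length is at most $\delta\alpha$. Call the other strands *long*, and let $\sigma^*$ be their union.

#### 2.3.2. Straight and isolated positions

Parametrize the strands by arc length. A *position* $s$ is a point of the disjoint union of their parameter intervals or circles, and $\sigma(s)$ is its image. Distances between positions are measured along strands, and are infinite between different strands. Let $\mu$ be length measure on positions. Its total mass lies between $\alpha$ and $2\alpha$.

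Fix $j\in[j_1,j_2]$ and put $r=2^{-j}$, so that $600r\le\delta\ell$. A position is *inner* if it lies on a long strand, at distance at least $300r$ from any end. The other positions have measure at most $3\delta\alpha$. For inner $s$, let $I(s)$ be the arc of positions within $300r$ of $s$.

We define three kinds of *defect*. Each allows a local change, confined to the arcs $I(\cdot)$ involved, which saves a length of at least $\eta r$.

(a) *An inner position $s$ such that the chord of $I(s)$ has length at most $(600-\eta)r$.* Replace the arc by its chord.

If an inner $s$ is not of this kind and $e$ is the unit direction of its chord, then $\int_{I(s)}\|\sigma'-e\|^2\le2\eta r$. By Cauchy–Schwarz,

$$\|\sigma(s+h)-\sigma(s)-he\|\le\varepsilon r\quad\text{for }|h|\le300r.\tag{2.14}$$

(b) *An inner position $s$, not of kind (a), with $d(\sigma(s),H)\le3r$.* By (2.14), the distances from the two ends of the arc to the nearby hyperplane add up to at most $7r$. Replace the arc by the two perpendiculars.

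(c) *Two inner positions more than $200r$ apart whose images are within $8r$.* Remove the two arcs of length $200r$ centred at them. The four ends lie in a ball of radius $104r$, so their six squared mutual distances sum to at most $16(104r)^2$. Two of the ends are therefore within $170r$ of each other. Join these two, and join the other two. This uses a length of at most $378r$ in place of $400r$.

Choose a maximal family of defects such that arcs $I(\cdot)$ belonging to different defects are disjoint. By (2.13), it has at most $\delta\alpha/(\eta r)$ members. Let $X$ be the set of inner $s$ for which $I(s)$ misses all these arcs. Then

$$\mu(X^c)\le3\delta\alpha+2400\,\delta\alpha/\eta\le\alpha/4000.$$

By maximality, no defect has all its positions in $X$. Kind (c) then gives

$$\mu\{s\in X:\|\sigma(s)-y\|\le4r\}\le400r\quad\text{for every }y\in\mathbb R^K.\tag{2.15}$$

Call $s\in X$ *crowded* if some $s'\notin I(s)$, on a strand of length greater than $r/2$, satisfies $\|\sigma(s')-\sigma(s)\|\le3r$. The positions within $r$ of such an $s'$ have measure at least $r/2$, and their images are within $4r$ of $\sigma(s)$. None of them is in $X$, since it would form a defect (c) with $s$. By Fubini's theorem and (2.15), the crowded positions have measure at most $800\mu(X^c)$. The set $G_j$ of uncrowded positions in $X$ therefore satisfies

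$$\mu(G_j)\ge\alpha/2.\tag{2.16}$$

#### 2.3.3. The other parts of the arc

Call $s\in G_j$ *spoiled* if some $\tau\in[\tau_1,\tau_2]$ satisfies

$$\|f(\tau)-\sigma(s)\|\le2r,\qquad d(f(\tau),\sigma^*)\ge2\varepsilon r .$$

Otherwise call it *good* at scale $j$. By (2.9), all parameters within $2^{-q}rv_{j+q}$ of such a $\tau$ have images within $4r$ of $\sigma(s)$, and belong to

$$F_j=\{\tau\in[1,2]:\varepsilon r\le d(f(\tau),\sigma^*)\le3r\}.$$

Using Fubini's theorem and (2.15) again,

$$2^{-q}rv_{j+q}\,\mu(\text{spoiled at scale }j)\le400r\,|F_j|.$$

The set $\sigma^*$ does not depend on $j$, so each $\tau$ belongs to at most $1+\log_2(3/\varepsilon)$ of the sets $F_j$. Thus

$$\sum_{j=j_1}^{j_2}v_{j+q}\,\mu(\text{spoiled at scale }j)\le C(\varepsilon).\tag{2.17}$$

#### 2.3.4. Points of the larger model

For each position $s$, choose $\tau(s)\in[\tau_1,\tau_2]$ with $\|f(\tau(s))-\sigma(s)\|<2^{-j_2-q}$. We claim that

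$$s\text{ good at scale }j\ \Longrightarrow\ \tau(s)\in E_j(4\varepsilon).\tag{2.18}$$

Let $z=\sigma(s)$, and let $e$ be as in (2.14). The point $z$ is at distance more than $3r$ from $Z$ by (2.10), and from $H$ because $s$ is not a defect. Since $s$ is neither spoiled nor crowded, every point of $\Gamma_0$ within $2r$ of $z$ is within $3\varepsilon r$ of the line $z+\mathbb Re$. Hence the sphere

$$\mathcal S=\{y:\|y-z\|=r,\ y-z\perp e\}$$

is at distance at least $(1-3\varepsilon)r$ from $\Gamma_0$, and at least $(1-4\varepsilon)r$ from $N_{j_2+q}$. As $2^{-j_2-q}\le\varepsilon r$, it suffices to show that $\mathcal S$ meets $\Gamma_1$.

Suppose it does not. The cycle $\Gamma+\zeta$ bounds the image of a rectangle, so it is a boundary in $\mathbb R^K\setminus\mathcal S$. By admissibility, so is $\sigma+\beta+\zeta$. Each closed strand of length at most $r/2$ lies in a ball missing $\mathcal S$, and can be dropped. The chains $\beta$ and $\zeta$, and the open strands of length at most $r/2$, stay more than $2r$ away from $z$.

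The remaining cycle therefore comes within $2r$ of $z$ only along $\sigma(I(s))$. By (2.14), this arc can be straightened onto $z+\mathbb Re$ without meeting $\mathcal S$. The cycle then crosses the flat disc bounded by $\mathcal S$ exactly once, transversally. Its linking number with $\mathcal S$ is $1$ modulo $2$, so it is not a boundary in $\mathbb R^K\setminus\mathcal S$. This contradiction proves (2.18).

It remains to average. By (2.12), $\alpha\bar v\ge A_1^aW$. For large $W$, (2.16) and (2.17) therefore give

$$\int\sum_{j=j_1}^{j_2}v_{j+q}\mathbf 1\{s\text{ good at scale }j\}\,d\mu(s)\ge\frac{\alpha\bar v}2-C(\varepsilon)\ge\frac{\alpha\bar v}4 .$$

For some $s$ the integrand is at least $\bar v/8$. Since $v_{j+q}\le\min(1/j,2/\alpha)$, we have

$$j^{-a}\ge v_{j+q}^a\ge(\alpha/2)^{1-a}v_{j+q}.$$

By (2.18) and (2.12), $S_{a,4\varepsilon}(\tau(s))\ge W/16$. As $W$ is arbitrary, (2.8) follows.

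### 2.4. Models with smaller penalties

Let $p=1$ and $c_n\to\infty$. Suppose that a nondecreasing sequence $(R_i)_{i\ge0}$ satisfies

$$1\le R_i\le i+2,\qquad R_{i+1}\le\tfrac32R_i,\qquad\sum_iR_iw_{\lfloor i/2\rfloor}<\infty,\qquad \frac{R_i\bar c_i}{\log i}\to\infty.\tag{2.19}$$

We construct an injective $\gamma:\Theta\to\mathbb R^3$, admitting $\omega$, for which $nD_n=o(c_n)$ a.s. at every interior $\theta_0=(\tau,0)$.

The smaller model will be a planar graph with many thin spikes. The larger model approaches the plane almost tangentially, passing just above the spikes. Each spike must eventually be approached in its turn, and we postpone this until the penalty has become large.

#### 2.4.1. The curve

We define integers $0=J_0<J_1<\cdots$, with $J_j>j$ for $j\ge1$, and continuous piecewise affine functions $g_j:[0,1]\to[0,1]$. Each $g_j$ has a finite set of *nodes*, containing those of $g_{j-1}$, between which it is affine. It will have at most $2^{j+3}$ pieces, slopes of absolute value in $[1,3\cdot2^{J_j}]$, and total variation at most a number $L_j$.

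For a given $j$, let $k=k(j)$ and $i=i(j)$ be defined by

$$J_k\le j<J_{k+1},\qquad i=j-J_k .$$

For $j\ge1$ we have $k<j$, and these indices are determined before step $j$. Whenever $L_k$ has been fixed, we choose an integer $i_k\ge2^k$ such that

$$6R_i2^{-i}\le2^{-k-i/2}\ \text{ for all }i\ge i_k,\qquad 12L_k\sum_{i\ge i_k}R_iw_{\lfloor i/2\rfloor}\le2^{-k}.\tag{2.20}$$

Start from $g_0(u)=u$, with nodes $0,1$ and $L_0=1$. Call step $j\ge1$ *active* if $i\ge i_k$. Step $j$ has three parts.

1. If the step is inactive, put $L_j=L_{j-1}$. If it is active, put $L_j=L_{j-1}+12R_iL_k$. In that case also choose, in each dyadic interval $Q$ of length $2^{-j}$, an open subinterval which contains no node of $g_{j-1}$ and on which $g_{j-1}=g_k$.

2. Choose $i_j$ by (2.20). Then choose $J_j>\max(J_{j-1},j)$ so large that the subintervals just selected, if any, are longer than $2^{-J_j}$, and
$$\bar c_{J_j}\ge e_j:=i_j+3+2^{j+6}.\tag{2.21}$$

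3. If the step is inactive, put $g_j=g_{j-1}$. Otherwise take in each selected subinterval an open interval of length $2^{-J_j}$, called a *spike of generation $j$*. Its ends and trisection points become nodes. Keep $g_j=g_{j-1}$ outside these spikes. At the two trisection points, give $g_j$ the maximum and the minimum of $g_k$ over
$$Q^*=(Q+[0,R_i2^{-j}])\cap[0,1].$$
The maximum comes first if $g_k$ increases on the spike, and the minimum comes first otherwise.

The choice in part 1 is possible. For $k<l<j$, at most one spike of generation $l$ meets $Q$, and these spikes have total length at most $\sum_{k<l<j}2^{-J_l}<2^{-j}$.

In part 3, each of the three new pieces varies by at least as much as $g_k$ does across the spike, and by at most $1$. This preserves the bounds on the slopes. Each spike adds four nodes, which gives the bound on the number of pieces.

Put $b_j=g_j-g_{j-1}$. At an active step, the slope bound for $g_k$ and the overlap of the intervals $Q^*$ give

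$$\|b_j\|_\infty\le6R_i2^{-i}\le2^{-k-i/2},\qquad \operatorname{Var}(b_j)\le4\sum_Q\operatorname{osc}_{Q^*}g_k\le12R_iL_k.\tag{2.22}$$

So $\operatorname{Var}(g_j)\le L_j$, which completes the induction. Moreover $\sum\|b_j\|_\infty<\infty$. The uniform limit $g$ of the $g_j$ agrees with each $g_j$ at the nodes of $g_j$.

We also need the following property:

$$\text{for all }k\text{ and }u,\ g\text{ takes the value }g_k(u)\text{ within }2^{-J_{k+1}}\text{ of }u.\tag{2.23}$$

This is clear if $u$ lies in no spike of generation greater than $k$. Otherwise take the first such spike, of generation $l$. Then $g_{l-1}(u)=g_k(u)$, and $g_{l-1}$ is affine on the spike and equals $g$ at its ends. The intermediate value theorem gives (2.23).

#### 2.4.2. The surface

Put $s_j=R_i2^{-j}$ if $i>i_k$ and $j\le J_{k+1}-2$, and $s_j=0$ otherwise. By (2.20), $s_j\le2^{-j/2}$. Let $s(z)$ and $G(u,z)$ be even in $z\in[-1,1]$ and affine in $z$ on each $[2^{-j-1},2^{-j}]$, with

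$$s(2^{-j})=s_j,\qquad G(\cdot,2^{-j})=g_{k(j)},\qquad s(0)=0,\qquad G(\cdot,0)=g.$$

The map

$$\Phi(u,z)=\Big(\frac u{1+s(z)},\ G(u,z),\ z\Big),\qquad (u,z)\in[0,1]\times[-1,1],$$

is continuous and injective. Let $\Gamma_1$ be its image. Let $\Gamma_0$ be the part where $z=0$, which is the graph of $g$, and let $\mathcal L_j$ be the part where $2^{-j-1}\le|z|\le2^{-j}$.

*Verification of (2.3).* If $i<i_k$ or $j=J_{k+1}-1$, then $s(z)=0$ on $\mathcal L_j$, and $G(u,z)$ lies between $g_k(u)$ and $g_{k+1}(u)$. By (2.23) and continuity, $g$ takes this value within $2^{-j}$ of $u$.

In all other cases step $j$ is active, $G(u,z)=g_k(u)$, and $s(z)\le R_i2^{-j}$. If $Q$ contains $u/(1+s(z))$, then $u\in Q^*$. So $g$ takes the value $g_k(u)$ on the spike in $Q$. In both cases (2.3) follows.

*Verification of the series in (2.4).* Let $x=(u_0,g(u_0),0)$ with $u_0>0$. Always $V_j\ge1/2$. Consider an index $j$ with $i>i_k$ and $j\le J_{k+1}-3$. On $\mathcal L_j$ we have $s_j/2\le s(z)\le s_j$.

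Write the line carrying a piece of the graph of $g_k$ as $u=h(v)$, where $h$ is affine and $|h'|\le1$. A point $y=(y_1,y_2,z)\in\mathcal L_j$ arising from this piece satisfies $(1+s(z))y_1=h(y_2)$. Hence

$$\sqrt5\,\|y-x\|\ge|s(z)u_0-a_h|,\qquad\text{where } a_h=h(g(u_0))-u_0.$$

The right side is at least $u_0s_j/4$ unless $a_h\in[u_0s_j/4,\,2u_0s_j]$. Since $s_{j+1}\le\frac34s_j$, this exception concerns at most eight indices $j$ for each $k$ and each piece of $g_k$.

There are at most $2^{k+3}$ pieces, and at most $i_k+3$ indices were excluded at the start. So $V_j\ge u_0R_i/9$ for all but at most $e_k$ indices in $[J_k,J_{k+1})$. For $k\ge1$, (2.21) gives

$$\sum_{J_k\le j<J_{k+1}}e^{-\kappa V_j\bar c_j}\le e_ke^{-\kappa e_k/2}+\sum_{i>i_k}e^{-\kappa u_0R_i\bar c_i/9}.$$

By (2.19), the terms of the last series are $O(i^{-2})$. As $e_k\ge i_k\ge2^k$, the right side is summable in $k$, for every $\kappa>0$.

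#### 2.4.3. The parametrization

Consider the measure

$$\nu(du)=\Big(1+\sum_jw_{\lfloor i(j)/2\rfloor}|b_j'(u)|\Big)du .$$

By (2.20) and (2.22), its mass is at most $3$. Suppose that $\nu[u,u']\le\omega^{-1}(2^{-n})=2^{-n}w_n$. Then $|u-u'|\le2^{-n}$. Splitting the sum below according to whether $\lfloor i(j)/2\rfloor\le n$ gives

$$\sum_j|b_j(u)-b_j(u')|\le\frac{\nu[u,u']}{w_n}+2\sum_{k\ge0}\sum_{i>2n}2^{-k-i/2}\le C2^{-n}.$$

Thus $\|\Phi(u,z)-\Phi(u',z)\|\le C\omega(\nu[u,u'])$, uniformly in $z$. Define the homeomorphism $\phi:[1,2]\to[0,1]$ by $\nu[0,\phi(\tau)]=(\tau-1)\nu[0,1]$.

The path $z\mapsto\Phi(\cdot,z)$ is continuous and injective for the uniform norm. Its length is at most $2(1+2\sum s_j+\sum\|b_j\|_\infty)<\infty$. Let $z=\chi(t)$, $t\in[-1,1]$, parametrize it proportionally to arc length. By symmetry $\chi(0)=0$. Then

$$\gamma(\tau,t)=\Phi(\phi(\tau),\chi(t))$$

admits $\omega$ in $\tau$ and is Lipschitz in $t$, uniformly in the other variable. It therefore admits $\omega$. It is injective, and interior values of $\tau$ correspond to $0<u_0<1$. By (2.4), $nD_n=o(c_n)$ a.s. at all these values.

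For $p>1$, use $(\gamma(\tau_1,t),\tau_2,\dots,\tau_p)\in\mathbb R^{p+2}$. The added coordinates cancel in $D_n$.

### 2.5. The minimal penalty

We now collect these results.

**Theorem 2.1.** *Let $\Theta=[1,2]^p\times[-1,1]$, and assume (A).*

*(i) Lower bounds. Let $\gamma:\Theta\to\mathbb R^K$ be continuous and injective. If $p=1$ and $f$ admits a modulus satisfying (1.3), then for every $\tau$ in a dense $G_\delta$ subset of $(1,2)^p$,*

$$\lambda_-\le\Lambda(\tau)\le\lambda_+\quad\text{a.s.}$$

*The same holds for any $p$, with no condition on the modulus, if $K=p+1$. For any $p$ and $K$, it holds with lower bound $(1-pb)\lambda_-$ if $f$ admits a modulus $\asymp u\log^b(1/u)$ with $0\le b<1/p$.*

*(ii) Failure of Osgood's condition. If the modulus $\omega$ does not satisfy (1.3), there is an injective $\gamma:\Theta\to\mathbb R^{p+2}$ admitting $\omega$ such that $\Lambda(\tau)=0$ a.s. for every $\tau\in(1,2)^p$. In this model $c_n=\kappa\log\log n$ is strongly consistent for every $\kappa>0$.*

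*(iii) Arbitrarily slow penalties. Suppose $\sum w_j\log j<\infty$, as is the case when $\omega(u)\asymp u\log^b(1/u)$ with $b>1$. For every $c_n\to\infty$ with $c_n=o(n)$, there is an injective $\gamma:\Theta\to\mathbb R^{p+2}$ admitting $\omega$ in which $c_n$ is strongly consistent.*

*Proof.* For (i), combine (2.1) and (2.2) with (2.8), (2.7) or (2.6) respectively. Intersect the resulting dense $G_\delta$ sets along a sequence $\varepsilon\to0$, with also $a\to1$ in the first case. The upper bound is (1.2).

For (ii), we have $\sum_iw_{\lfloor i/2\rfloor}<\infty$. Apply §2.4 with $c_n=\log\log(n+16)$, so that $\bar c_i\sim\log i$. Condition (2.19) holds for a sequence $R_i$ increasing slowly enough to infinity.

For (iii), condition (2.19) holds with $R_i=\log(i+3)$. In both (ii) and (iii), underfitting stops because $c_n=o(n)$. ∎

**Comments.**

1. If $c_n=o(\log\log n)$, the event on the right of (1.1) occurs infinitely often almost surely. In the models of (iii), $M_n^+$ occurs only finitely often, at every interior parameter of the smaller model. Under the hypotheses of (i), on the other hand, no refinement of (1.1) can lower the order of the penalty.
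2. Parts (i) and (ii) together show that $p+2$ is the least ambient dimension for such examples.
3. The maps in (ii) and (iii) do not depend on the estimator or on $\Sigma$. The map in (iii) does depend on $(c_n)$.
4. For $p\ge2$ and $K\ge p+2$, the moduli $u\log^b(1/u)$ with $1/p\le b\le1$ are not settled here. In (i), we make no claim about the Lebesgue measure of the $G_\delta$ set.

## 3. Applications

### 3.1. A Gaussian mean

Let $T_n$ be the mean of $n$ independent $\mathcal N(\gamma(\theta_0),I_K)$ vectors. Then (A) holds with $\lambda_-=\lambda_+=1$, and $nD_n$ is twice the log-likelihood ratio. Let $\kappa(\gamma)$ be the infimum of the $\kappa>0$ for which $\kappa\log\log n$ is strongly consistent. By (1.2), $\kappa(\gamma)\le2$. For $p=1$, Theorem 2.1 gives

$$\min\{\kappa(\gamma):\gamma\text{ injective and admitting }\omega\}=\begin{cases}2&\text{if }\int_0^1du/\omega(u)=\infty,\\[2pt]0&\text{otherwise,}\end{cases}$$

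where $K$ is free. For instance, the minimum is $2$ for the modulus $u\log(1/u)\log\log(1/u)$, and $0$ for $u\log(1/u)\{\log\log(1/u)\}^2$.

The smaller penalty also gains power. Take a model from (iii) with $c_n=o(\log\log n)$. By connectedness, for large $n$ there are parameters whose image is at distance $d_n=\sqrt{2c_n/n}$ from $\Gamma_0$. At these parameters $\|T_n-\gamma_0\|=o_P(d_n)$, so $nD_n=2c_n(1+o_P(1))$. With probability tending to one, the rate $c_n$ detects the extra parameter and the Hannan–Quinn rate misses it.

### 3.2. The covariance of a time series

Let $p=1$, and let $\gamma$ take its values in $[0,1]^2\times[-1,1]$, as in §2.4. Consider the centred stationary Gaussian sequence $(X_i)$ with

$$(C(0),C(1),C(2))=(5,0,0)+\gamma(\theta),\qquad C(h)=0\ \text{ for }|h|>2.$$

Its spectral density $\varphi$ is at least $1/(2\pi)$. As in [6, §3.1], we fit the empirical covariances by least squares, here at lags $0,1,2$. Thus $T_n$ is their vector minus $(5,0,0)$.

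The vectors $(X_i^2,X_iX_{i+1},X_iX_{i+2})$ form a stationary $4$-dependent sequence with moments of all orders. By Kuelbs and Philipp ([10]), the centred partial sums of such a sequence are approximated a.s. by a Brownian motion with error $O(n^{1/2-\epsilon})$, for some $\epsilon>0$. The end effects in the empirical covariances are a.s. $o(\sqrt n)$. By Bartlett's formula, the limiting covariance has quadratic form

$$4\pi\int_{-\pi}^{\pi}(a_0+a_1\cos\xi+a_2\cos2\xi)^2\varphi(\xi)^2\,d\xi ,$$

which is positive definite. So (A) holds.

In [6, §3.1], identification of a covariance model is obtained from a central limit theorem, under the conditions $c_n\to\infty$ and $c_n=o(n)$. That argument gives convergence in probability. For the family above, Theorem 2.1 shows how far it extends to almost sure identification. If $f$ admits an Osgood modulus, no rate $c_n=o(\log\log n)$ is strongly consistent. Yet each rate with $c_n\to\infty$ and $c_n=o(n)$ is strongly consistent for some model of this family whose parametrization is Hölder of every order less than one.
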